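\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sources in negative Sobolev spaces]{Sources in negative Sobolev spaces for a semilinear hyperbolic equation with vanishing damping and convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation
\[
u''(t)+\gamma(t)u'(t)+Au(t)+f(u(t))=g(t),\quad t\geq0,
\]
where $A$ is self-adjoint and nonnegative, $f$ is the gradient of a convex function, equilibria exist, $\gamma(t)\sim Kt^{-\alpha}$ with $0<\alpha<1$, and $g$ is integrable with values in the pivot space $H$. Balti and May obtained the weak convergence of bounded solutions when $\int_0^{\infty}(1+t)^{\alpha}|g(t)|_H\,dt<\infty$. The weight cannot be lowered, and we ask whether the norm can be weakened. For wave systems on the circle, with at least five components and a potential with bounded Hessian, the answer jumps at one level of regularity. If the Hessian is Lipschitz, $L^2$ may be replaced by $H^{-1}$, and a smooth potential shows that it may not be replaced by $H^{-s}$ with $s>1$. For every modulus of continuity worse than Lipschitz, there is a potential whose Hessian has this modulus and for which no $H^{-s}$ with $s>0$ can be used. The same failure occurs, in every dimension, for a scalar Neumann problem with an explicit H\"older nonlinearity.
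\end{abstract}
\maketitle

\section{Introduction and statement of the main results}

Let $V\hookrightarrow H\hookrightarrow V'$ be real Hilbert spaces with continuous and dense embeddings. We write $|\cdot|$ for the norm of $H$, and $\langle\cdot,\cdot\rangle$ both for its inner product and for the duality between $V'$ and $V$. This paper is concerned with the convergence, as $t\to+\infty$, of the solutions of
\begin{equation}
u''(t)+\gamma(t)u'(t)+Au(t)+f(u(t))=g(t),\quad t\geq0. \tag{E}
\end{equation}
The damping $\gamma:\R^+\to\R^+$ is continuous, and
\begin{equation}\label{gam}
\lim_{t\to+\infty}t^{\alpha}\gamma(t)=K\quad\text{for some }K>0,\ \alpha\in]0,1[.
\end{equation}
The operator $A\in\mathcal L(V,V')$ is given by a symmetric nonnegative form $a$ such that $a(v,v)+|v|^2$ is equivalent to $\|v\|_V^2$. The map $f$ is the gradient of a convex $C^1$ function $F$ on $V$. The equilibria are the minimizers of
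\[
\Phi(v)=\tfrac12a(v,v)+F(v).
\]
We assume that there is at least one, and we put $\Phi^*=\min\Phi$. The source $g$ always belongs to $L^1(\R^+,H)$. A solution is a function $u\in C(\R^+,V)\cap C^1(\R^+,H)$ which satisfies (E) in the sense of distributions with values in $V'$. Its energy is
\[
\E_u(t)=\tfrac12|u'(t)|^2+\Phi(u(t))-\Phi^*.
\]
Our model is the wave system on the circle $\T=\R/2\pi\mathbb Z$,
\begin{equation}
u_{tt}+\gamma(t)u_t-u_{xx}+\nabla G(u)=g,\qquad u:\R^+\times\T\to\R^d, \tag{W}
\end{equation}
where $G:\R^d\to\R$ is convex and attains its minimum. Here $H=L^2(\T,\R^d)$, $V=H^1(\T,\R^d)$ and $V'=H^{-1}(\T,\R^d)$.

We begin with the earlier results. For $V=H$ and constant damping, weak convergence to an equilibrium is due to Alvarez \cite{Al} when $g=0$, and to Haraux and Jendoubi \cite{HJ} when $g$ is integrable. Cabot and Frankel \cite{CF} treated bounded solutions of (E) with $g=0$ and damping of order $t^{-\alpha}$, and May \cite{M} removed the boundedness assumption. Jendoubi and May \cite{JM} admitted sources which are integrable against the weight $1+t$. Balti and May \cite{BM1} then obtained the weak convergence of bounded solutions under the condition
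\begin{equation}\label{op}
\int_0^{+\infty}(1+t)^{\alpha}|g(t)|\,dt<\infty .
\end{equation}
For $\alpha>0$, their hypotheses on $\gamma$ imply (\ref{gam}). In \cite{BM2} they showed, for $V=H$ and $\gamma(t)=K(1+t)^{-\alpha}$, that boundedness follows from (\ref{op}). The limit case $\alpha=1$ is studied in \cite{ACPR}.

The weight in (\ref{op}) cannot be lowered, as the equation $u''+\gamma u'=g$ shows. This example says nothing about the \emph{norm}, which matters only when $V\neq H$. Moreover, the last step in the proof of \cite[Theorem 1.4]{BM1} uses only $\|g(t)\|_{V'}$. We therefore ask for which Banach spaces $\X\supset H$ one can replace (\ref{op}) by
\begin{equation}
\int_0^{+\infty}(1+t)^{\alpha}\|g(t)\|_{\X}\,dt<\infty. \tag{C$_\X$}
\end{equation}
Rough sources have been considered in the theory of attractors of damped wave equations \cite{LMZZ,MLS}, but we know of no earlier answer to this question.

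Our first result is that $\X=V'$ is admissible under the following hypotheses.
\begin{enumerate}
\item[(H1)] The embedding $V\hookrightarrow H$ is compact, $F$ extends to a convex $C^1$ function on $H$ with Lipschitz gradient $f:H\to H$, and $f(\ker A)\subset\ker A$.
\item[(H2)] There are $L>0$ and self-adjoint operators $f'(v)\in\mathcal L(H)$, $v\in V$, with $0\leq f'(v)\leq L$, such that for all $v,y\in V$,
\begin{gather*}
\|f'(v+y)-f'(v)\|_{\mathcal L(H)}\leq L\|y\|_V,\\
\|f(v+y)-f(v)-f'(v)y\|_{V'}\leq L|y|^2 .
\end{gather*}
\end{enumerate}
For (W), the kernel of $A$ consists of the constants, and we have $V\hookrightarrow L^\infty$ and $L^1\hookrightarrow V'$. Hence (H1) holds if $D^2G$ is bounded, and (H2) holds if $D^2G$ is also Lipschitz. The same is true on a bounded interval with Neumann conditions. We denote by $P$ the orthogonal projection of $H$ onto $\ker A$, and we put $Q=I-P$.

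\begin{theorem}\label{th1}
Assume (H1), (H2) and $\int_0^{+\infty}(1+t)^{\alpha}\|g(t)\|_{V'}\,dt<\infty$. Then every solution $u$ of (E) converges strongly in $V$ to an equilibrium. Moreover $\E_u(t)\to0$ and $|Qu(t)|+\|u'(t)\|_{V'}=o(t^{-\alpha})$.
\end{theorem}

For instance, the scalar source $(1+t)^{-1-\eta}\cos(\lceil t^{\alpha}\rceil x)$ on $\T$ is admissible for every $\eta>0$, whereas (\ref{op}) requires $\eta>\alpha$.

The other theorems are counterexamples. We say that (C$_\X$) is \emph{insufficient} for an equation if, for every continuous weight $\varpi\geq1$ with $\varpi(t)=o(t^{\alpha})$, there exist
\begin{itemize}
\item a source $g$ satisfying (C$_\X$) and $\int_0^{+\infty}\varpi(t)|g(t)|\,dt<\infty$, and
\item a solution $u$, bounded in $V$, with $\E_u(t)\to0$, which is equal to each of two distinct equilibria at arbitrarily large times.
\end{itemize}
Such a solution has no limit, even weakly, although its source misses (\ref{op}) by as little as we please. All our examples belong to the class $W^{2,1}_{loc}(\R^+,H)\cap W^{1,1}_{loc}(\R^+,V)$ used in \cite{BM1}.

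The first example shows that smoothness of the potential does not allow one to go beyond $V'$.

\begin{theorem}\label{th2}
There is a convex function $G_0\in C^\infty(\R^5)$, with bounded derivatives of all orders $\geq2$, which has the following property. For (W) with $G=G_0$, condition (C$_\X$) is insufficient whenever $H^{-1}$ is compactly embedded in $\X$, in particular for $\X=H^{-s}$, $s>1$.
\end{theorem}

The next theorem is the central one. The whole gain of one derivative can be lost as soon as the Hessian is allowed to be less than Lipschitz, even by a logarithm.

\begin{theorem}\label{th3}
Let $\mu:\R^+\to\R^+$ be nondecreasing, with $\mu(r)/r\to+\infty$ as $r\to0$. There is a convex function $G\in C^2(\R^5)$, depending only on $\mu$ and $\gamma$, which attains its minimum, has a bounded Hessian satisfying
\begin{equation}\label{mod}
\|D^2G(p)-D^2G(q)\|\leq C\mu(|p-q|)\quad\forall p,q,
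\end{equation}
and has the following property. For (W), condition (C$_\X$) is insufficient whenever $L^2$ is compactly embedded in $\X$, in particular for $\X=H^{-s}$, $s>0$.
\end{theorem}

Together these results determine the critical Sobolev index for (W).

\begin{corollary}\label{co}
Let $d\geq5$, $s\geq0$, and let $\mu\not\equiv0$ be a concave modulus of continuity. Consider the following statement: for every convex $G\in C^2(\R^d)$ which attains its minimum and has a bounded Hessian satisfying (\ref{mod}) for some $C$, and for every $g\in L^1(\R^+,L^2)$ satisfying (C$_\X$) with $\X=H^{-s}$, all solutions of (W) converge in $H^1$. If $\mu(r)=O(r)$ as $r\to0$, the statement is true exactly for $s\leq1$. Otherwise it is true only for $s=0$.
\end{corollary}

Finally, the monotone nonlinearities admitted in \cite{BM1} already give a scalar counterexample.

\begin{theorem}\label{th4}
Let $\Omega\subset\R^N$ be a smooth bounded domain, $N\geq1$, and let $0<p<1$. For the equation
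\[
u_{tt}+\gamma(t)u_t-\Delta u+\operatorname{sgn}(u)\,(|u|-1)_+^p=g
\]
in $\Omega$, with the Neumann boundary condition, (C$_\X$) is insufficient whenever $L^2(\Omega)$ is compactly embedded in $\X$.
\end{theorem}

\begin{remark}
Theorem \ref{th1} covers the wave equation in one space dimension only, and the examples of Theorems \ref{th2} and \ref{th3} are systems. We do not determine the critical index for scalar equations with a Lipschitz nonlinearity, nor for smooth potentials in higher dimensions.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The function $\varphi$ below and the Lyapunov argument of Proposition \ref{pr1} come from \cite{BM2}, which follows \cite{ACPR}. The splitting in Proposition \ref{pr2} is in the spirit of Bourgain's high--low method \cite{Bo}. It is classical that a fast oscillation with position-dependent frequency exerts a force on the slow variables \cite{RU}. Morteza \cite{Mo} used transversal oscillations, together with a sequence of small perturbations of the potential, to construct nonconvergent trajectories of the unforced ordinary differential equation with damping $c/t$, $0<c<3$. In Theorem \ref{th3} this force is combined with a subharmonic resonance, which hands the energy of a short wave over to a spatially constant oscillation.
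\end{remark}

\section{Preliminary results}

The first two propositions prepare the proof of Theorem \ref{th1}, and the three lemmas prepare the examples. Put
\[
\varphi(t)=\int_t^{+\infty}\exp\Big(-\int_t^s\gamma(r)\,dr\Big)ds .
\]
Differentiation, l'H\^opital's rule and (\ref{gam}) give
\begin{equation}\label{phi}
\varphi'=\gamma\varphi-1,\qquad \varphi(t)\sim t^{\alpha}/K,\qquad\varphi'(t)\to0,\qquad\int_0^{+\infty}\frac{dt}{\varphi}=\infty.
\end{equation}
Under (H1), the space $\ker A$ is finite dimensional, $P$ extends to a bounded map from $V'$ to $V$, and $a$ is coercive on $QV$. By convexity, $F(v)\geq F(Pv)+\langle f(Pv),Qv\rangle=F(Pv)$. Hence, for some $c>0$,
\begin{equation}\label{gap}
c\|Qv\|_V^2\leq\tfrac12a(v,v)\leq\Phi(v)-\Phi(Pv)\leq\Phi(v)-\Phi^*.
\end{equation}
The energy identities used below follow, in our class of solutions, by projection on the eigenvectors of $A$.

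\begin{proposition}\label{pr1}
Assume (H1). Let $w$ solve (E) on $[T,+\infty[$ with a source $h$ such that
\[
\varphi|h|\leq q\,\big(1+\varphi\sqrt{\E_w}\big)\quad\text{for some }q\in L^1(T,+\infty).
\]
Then $w$ converges in $V$ to an equilibrium, and $\E_w(t)=o(t^{-2\alpha})$.
\end{proposition}

\begin{proof}
We may assume that $|\varphi'|\leq1/8$ on $[T,+\infty[$. Write $\E=\E_w$ and let $\bar u$ be an equilibrium. From (\ref{phi}) and the equation,
\begin{equation}\label{en}
(\varphi^2\E)'=2\varphi\varphi'(\Phi(w)-\Phi^*)-\varphi|w'|^2+\varphi^2\langle h,w'\rangle
\end{equation}
and
\[
\Big(\tfrac12|w-\bar u|^2+\varphi\langle w-\bar u,w'\rangle\Big)'=\varphi|w'|^2+\varphi\langle h-\nabla\Phi(w),w-\bar u\rangle .
\]
Consider
\begin{align*}
U&=2\varphi^2\E+\tfrac12|w-\bar u|^2+\varphi\langle w-\bar u,w'\rangle\\
&=\varphi^2\E+\varphi^2(\Phi(w)-\Phi^*)+\tfrac12|w-\bar u+\varphi w'|^2 .
\end{align*}
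The convexity of $\Phi$ and the bound $|w-\bar u+2\varphi w'|\leq2\sqrt U$ give
\[
U'\leq-\tfrac12\varphi\E+2\varphi|h|\sqrt U\leq-\tfrac12\varphi\E+3q(1+U).
\]
By Gronwall's inequality $U$ is bounded. It follows that $U$ has a limit and that $\varphi\E$ and $\varphi|h|$ are integrable. By (\ref{en}), $\varphi^2\E$ also has a limit. This limit is $0$, because $1/\varphi$ is not integrable. Consequently $|w-\bar u|$ has a finite limit for every equilibrium $\bar u$.

By (\ref{gap}), $Qw\to0$ in $V$ and $\Phi(Pw)\to\Phi^*$. The bounded curve $Pw$ has a cluster point in $\ker A$, which must be an equilibrium. As in Opial's argument \cite{Op}, we take this point for $\bar u$ and obtain $Pw\to\bar u$.
\end{proof}

We next remove from a solution a part which absorbs the roughness of the source.

\begin{proposition}\label{pr2}
Let $u$ be a solution of (E) under the assumptions of Theorem \ref{th1}. There exist $T\geq0$ and $y\in C([T,+\infty[,QV)\cap C^1([T,+\infty[,QH)$ such that, with $Y_0=|y|+\|y'\|_{V'}$:
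\begin{enumerate}
\item[(a)] $Y_0$ is integrable and $\varphi Y_0\to0$;
\item[(b)] $\|y\|_V+|y'|\to0$;
\item[(c)] $w=u-y$ solves (E) on $[T,+\infty[$ with a source $h$ satisfying
\[
|h|\leq C\big(\|g\|_{V'}+Y_0^2+Y_0\sqrt{\E_w}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\E_u'\leq|g|\sqrt{2\E_u}$, the continuous function $\nu=|Pu'|$ is bounded. If $e\in\ker A$, then (H1) and (H2) show that $f'(e)$ maps $\ker A$ into itself. Being self-adjoint, it also preserves $QH$. Therefore
\[
B(t)=A+f'(Pu(t))
\]
is a symmetric isomorphism from $QV$ onto $QV'$, bounded and coercive uniformly in $t$. By (H2), there is $L_1>0$ such that
\begin{equation}\label{lipB}
\|B(t)-B(s)\|_{\mathcal L(H)}\leq L_1\int_s^t\nu(r)\,dr\quad\text{for }s\leq t .
\end{equation}
We define $y$ by $y(T)=y'(T)=0$ and
\begin{equation}\label{eqy}
y''+\gamma y'+By+L_1\nu B^{-1}y'=Qg-QR,
\end{equation}
where
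\[
R=f(u)-f(u-y)-f'(u-y)y .
\]
The artificial damping $L_1\nu B^{-1}y'$ will compensate for the time dependence of $B$. As a function of $y$, the term $R$ is locally Lipschitz from $V$ to $H$, and
\begin{equation}\label{R}
|R|\leq C|y|,\qquad\|R\|_{V'}\leq L|y|^2 .
\end{equation}
Hence (\ref{eqy}) has a global solution in the stated class. The constants below do not depend on $T$.

\emph{Proof of (a).} Put $v=B^{-1}y'$ and $h_0=Qg-QR$. The function $v$ is locally absolutely continuous with values in $QV$. Let $e=y''-Bv'$. For almost every $t$, the vector $e(t)$ is the limit in $V'$ of $s^{-1}(B(t+s)-B(t))v(t+s)$ as $s\to0$. By (\ref{lipB}), it belongs to $H$ and $|e|\leq L_1\nu|v|$. Set
\[
N=\tfrac12|y|^2+\tfrac12\langle y',v\rangle,\qquad J=\langle y,v\rangle .
\]
Then $N$ is comparable to $Y_0^2$ and to $|y|^2+\|v\|_V^2$, and $|J|\leq CN$. Using (\ref{eqy}), we find
\begin{align*}
N'&=\langle y,y'\rangle+\langle y'',v\rangle-\tfrac12\langle e,v\rangle
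\leq-\gamma\langle y',v\rangle-\tfrac12L_1\nu|v|^2+\langle h_0,v\rangle,\\
J'&=\langle y',v\rangle-|y|^2-\gamma J+\langle h_0-L_1\nu v-e,B^{-1}y\rangle .
\end{align*}
For large $t$ define $Y\geq0$ by $Y^2=N+J/(2\varphi)$, so that $Y^2=(1+o(1))N$. Since $\nu$ is bounded,
\[
C\varphi^{-1}\nu|v||y|-\tfrac12L_1\nu|v|^2\leq C'\varphi^{-2}N .
\]
Since $\gamma\varphi\to1$ and $\varphi\to+\infty$, we deduce that
\[
(Y^2)'\leq-\frac{1+o(1)}{\varphi}\,N+C\|h_0\|_{V'}Y\leq-\frac{Y^2}{2\varphi}+C\|h_0\|_{V'}Y
\]
on $[T,+\infty[$ if $T$ is large. The function $Y$ is locally absolutely continuous, being the norm of $(y,y')$ for a locally Lipschitz family of equivalent inner products on $QH\times QV'$. With $|\varphi'|\leq1/8$ and (\ref{R}), we obtain
\begin{equation}\label{boot}
(\varphi Y)'\leq-\tfrac18Y+C_1\varphi\|g\|_{V'}+C_1(\varphi Y)Y .
\end{equation}
As long as $C_1\varphi Y\leq1/16$, this yields
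\[
\varphi(t)Y(t)+\frac1{16}\int_T^tY\,ds\leq C_1\int_T^{+\infty}\varphi\|g\|_{V'}\,ds .
\]
Choose $T$ so that the right-hand side is less than $1/(16C_1)$. By continuity the estimate then holds for all $t\geq T$. So $Y$ is integrable, and $\varphi Y$ has a limit by (\ref{boot}). The limit is $0$ by (\ref{phi}).

\emph{Proof of (b).} By (a), (\ref{eqy}) and (\ref{R}), the function $h_1=y''+\gamma y'+Ay$ is integrable with values in $QH$. For large $t$ put
\[
Z^2=\tfrac12|y'|^2+\tfrac12a(y,y)+\frac{1}{2\varphi}\langle y,y'\rangle .
\]
This quantity is comparable to $|y'|^2+\|y\|_V^2$, and
\[
(Z^2)'=-\gamma|y'|^2+\frac{|y'|^2-a(y,y)}{2\varphi}+O\big(\varphi^{-2}Z^2+|h_1|Z\big).
\]
Hence $Z'\leq-Z/(4\varphi)+C|h_1|$ for large $t$, and $Z\to0$ by (\ref{phi}).

\emph{Proof of (c).} We have $Pw=Pu$ and $f(u)=f(w)+f'(w)y+R$. Subtracting (\ref{eqy}) from (E) gives
\[
h=Pg-PR+\big(f'(Pw)-f'(w)\big)y+L_1|Pw'|\,v .
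\]
The first two terms are bounded in $H$ by $C(\|g\|_{V'}+Y_0^2)$. The last two are bounded by $C(\|Qw\|_V+|w'|)Y_0$, and (\ref{gap}) completes the proof.
\end{proof}

In the examples we prescribe $u$ and define the source by the equation. Fix two distinct equilibria $e_-$ and $e_+$. A \emph{passage} is a function $u$ on a compact time interval $I$, of class $C^1$ and piecewise $C^2$ with values in $D(A)=\{v\in V:Av\in H\}$, which starts at rest at one of these equilibria and ends at rest at the other. Its \emph{residual} is $g=u''+\gamma u'+Au+f(u)$. The \emph{cost} of a function $g:I\to H$ is
\[
\mathcal C(g)=\int_I(1+t)^{\alpha}|g(t)|\,dt .
\]
We write $\mathcal C_\X(g)$ when $|\cdot|$ is replaced by $\|\cdot\|_\X$.

\begin{lemma}\label{le1}
Suppose that, for every continuous weight $\varpi\geq1$ with $\varpi(t)=o(t^{\alpha})$ and for each of the two directions, there are passages $u_j$ on intervals $I_j$, uniformly bounded in $V$, whose residuals $g_j$ satisfy
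\[
\min I_j\to+\infty,\qquad\sup_{I_j}\E_{u_j}+\mathcal C_\X(g_j)+\int_{I_j}\varpi|g_j|\,dt\to0 .
\]
Then (C$_\X$) is insufficient.
\end{lemma}

\begin{proof}
Select passages on successive disjoint intervals, in alternating directions, for which the displayed quantities are summable. Between two passages, let $u$ stay at the equilibrium it has reached, with $g=0$.
\end{proof}

From now on we write the points of $\R^5=\R\times\C\times\C$ as $p=(\xi,z,\zeta)$. We put $\iota(\xi,z,\zeta)=(-\xi,\zeta,z)$ and
\[
k(\xi)=\frac12+\frac{3}{2(2+\xi)},\qquad\text{so that }k(-1)=2,\quad k(1)=1,\quad k'<0 .
\]

\begin{lemma}\label{le2}
There is a nonnegative function $G_0\in C^\infty(\R^5)$, with bounded derivatives of all orders $\geq2$, such that $G_0\circ\iota=G_0$, the function $G_0-\frac14(|z|^2+|\zeta|^2)$ is convex, and
\[
G_0(p)=\tfrac12k(\xi)|z|^2+\tfrac12k(-\xi)|\zeta|^2\quad\text{for }|p|\leq5/4 .
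\]
\end{lemma}

\begin{proof}
The function $S=|z|^2/(2+\xi)+|\zeta|^2/(2-\xi)$ is convex for $|\xi|<2$. Let $\chi_0\geq0$ be smooth and radial, equal to $1$ for $|p|\leq3/2$, with compact support in $\{|p|<2\}$. Let $\psi$ be smooth and convex, with $\psi(r)=0$ for $r\leq25/16$ and $\psi'(r)=1$ for $r\geq9/4$. Take
\[
G_0=\tfrac14(|z|^2+|\zeta|^2)+\tfrac34\chi_0S+M\psi(|p|^2).
\]
For $|p|\leq3/2$ the last two terms have nonnegative Hessians. Elsewhere the Hessian of the last term is $2M$ times the identity, so it suffices to take $M$ large.
\end{proof}

The last lemma describes the slow motion of $\xi$ under the pressure of an oscillation of $z$ with amplitude $\rho$. Dots denote derivatives with respect to a slow time $\tau$. Given functions $\Xi(\tau)$, $\rho(\tau)$ and an integer $m\geq0$, we write
\[
\omega_m=\sqrt{m^2+k(\Xi)},\qquad\mathcal T_m=2\omega_m\dot\rho+\dot\omega_m\rho+\omega_m\rho .
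\]

\begin{lemma}\label{le3}
There are $C_0,c_0>0$ with the following property. For $0<\delta<1/4$, put $J_\delta=[-\delta+\delta^2,-\delta^2]$. Then there exist $\ell>0$ and $C^1$, piecewise $C^2$ functions $\Xi:[-\delta,\ell]\to[-1,1]$ and $\rho:[-\delta,\ell]\to[0,C_0]$ such that:
\begin{enumerate}
\item[(i)] $\Xi=-1$ on $[-\delta,0]$, $\Xi(\ell)=1$, and $\dot\Xi,\rho,\dot\rho$ vanish at both endpoints;
\item[(ii)] $\int|\ddot\Xi+\dot\Xi+\frac12k'(\Xi)\rho^2|\,d\tau\leq C_0\delta$, and $\int|\mathcal T_m|\,d\tau\leq C_0m$ for $m\geq1$;
\item[(iii)] $\int_{[-\delta,\ell]\setminus J_\delta}|\mathcal T_0|\,d\tau\leq C_0\delta$, and on $J_\delta$ we have $|\mathcal T_0-c_0/\delta|\leq C_0$ and $\rho\geq\delta/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $q=-(\sqrt k)'$ from $[-1,1]$ to a Lipschitz function on $\R$ lying between two positive constants. For $\lambda>0$ solve
\[
\ddot\Xi_*+\dot\Xi_*=\lambda e^{-\tau}q(\Xi_*),\qquad\Xi_*(0)=-1,\quad\dot\Xi_*(0)=0 .
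\]
Then $\dot\Xi_*=\lambda e^{-\tau}\int_0^\tau q(\Xi_*)\,ds$ is comparable to $\lambda\tau e^{-\tau}$. Thus $\Xi_*$ increases to a limit which depends continuously on $\lambda$, and $\Xi_*(+\infty)+1$ is comparable to $\lambda$. Fix $\lambda$ so that the limit is $1$. Put $\Xi_*=-1$ for $\tau\leq0$, and define $\rho_*>0$ by
\[
\rho_*^2\sqrt{k(\Xi_*)}=\lambda e^{-\tau}.
\]
For the pair $(\Xi_*,\rho_*)$ we have $\mathcal T_0=0$ everywhere, and the first integrand in (ii) vanishes for $\tau>0$.

Let $\chi$ be smooth, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,+\infty[$, with $0\leq\chi'\leq2$ and $\chi(s)=s$ on $[\delta,1-\delta]$. Take $\ell>1$ so large that $1-\Xi_*$, $\dot\Xi_*$, $\ddot\Xi_*$, $\rho_*$ and $\dot\rho_*$ are at most $\delta$ in modulus on $[\ell-1,\ell]$. Let $\chi_1$ be a translate of a fixed smooth cutoff which decreases from $1$ to $0$ on this interval. Set
\[
\Xi=1-\chi_1(1-\Xi_*),\qquad\rho(\tau)=\chi(1+\tau/\delta)\chi_1(\tau)\rho_*(\tau).
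\]
On $[\ell-1,\ell]$, both $\mathcal T_0$ and the first integrand in (ii) are $O(\delta)$. On $[-\delta,0]$ that integrand is $O(1)$, and
\[
\mathcal T_0=\frac{2\sqrt2}{\delta}\,\rho_*(0)\,e^{-\tau/2}\chi'(1+\tau/\delta).
\]
Finally, $\int(\rho+|\dot\rho|+|\dot\Xi|)\,d\tau$ is bounded independently of $\delta$. The three assertions follow, with $c_0=2\sqrt2\rho_*(0)$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th1}]
Write $u=w+y$ as in Proposition \ref{pr2}. By (a) and (c), Proposition \ref{pr1} applies to $w$ with the integrable function $q=C(\varphi\|g\|_{V'}+\varphi Y_0^2+Y_0)$. So $w$ converges in $V$ to an equilibrium and, by (\ref{gap}), $\|Qw\|_V+|w'|=o(t^{-\alpha})$. Adding the estimates (a) and (b) for $y$ gives the theorem.
\end{proof}

The following conventions are common to the three examples. A passage takes place near a large time $T$, and we put
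\[
\eps=KT^{-\alpha},\qquad\tau=\eps(t-T).
\]
The symbol $o(1)$ refers to $T\to+\infty$ with all other parameters fixed. Constants denoted by $C$ are independent of $T$ and of the parameters $\delta,m,n$. Since $\alpha<1$, we have, uniformly for bounded $\tau$,
\[
t/T\to1,\qquad\gamma(t)=\eps(1+o(1)),\qquad(1+t)^{\alpha}=K\eps^{-1}(1+o(1)).
\]
Hence a function bounded in $H$ by $\eps^2r(\tau)$ has cost at most $C\int r\,d\tau$. Also, for each weight $\varpi=o(t^{\alpha})$,
\begin{equation}\label{weight}
\int_I\varpi|g|\,dt\leq o(1)\,\mathcal C(g).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $G_0$ from Lemma \ref{le2}, $e_\pm=(\pm1,0,0)$, and $\Xi,\rho$ from Lemma \ref{le3}. For $m\geq0$ and $-\delta\leq\tau\leq\ell$, set
\[
\theta_m(t)=\int_T^t\omega_m(\eps(s-T))\,ds,\qquad z_m(t,x)=\eps\rho(\tau)e^{i(mx+\theta_m(t))}.
\]
Direct differentiation gives
\begin{equation}\label{wkb}
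\big(\partial_t^2+\gamma\partial_t-\partial_x^2+k(\Xi)\big)z_m=\eps^2\big(i\mathcal T_m+o(1)\big)e^{i(mx+\theta_m)},
\end{equation}
where the $o(1)$ is uniform in $\tau$ and does not depend on $x$.

For $m\geq1$, the function $u=(\Xi(\tau),z_m,0)$ is a passage from $e_-$ to $e_+$. For large $T$ it takes its values in the ball of radius $5/4$. The first component of its residual is
\begin{equation}\label{first}
\eps^2\big(\ddot\Xi+\dot\Xi+\tfrac12k'(\Xi)\rho^2+o(1)\big),
\end{equation}
and has cost at most $C\delta+o(1)$. By (\ref{wkb}), the second component is of the form $c(t)e^{imx}$, with cost at most $Cm+o(1)$. The third component is zero.

The functions $(0,me^{imx},0)$ and $(0,ime^{imx},0)$ tend weakly to zero in $H^{-1}$ as $m\to\infty$, and hence strongly in $\X$. Thus
\[
\mathcal C_\X(g)\leq C\delta+\eta_m+o(1),\qquad\text{where }\eta_m\to0\text{ as }m\to\infty.
\]
The energy of $u$ and the norm $\|z_m\|_{H^1}$ are $o(1)$. Choose $\delta$ small, then $m$ large, then $T$ large, and use (\ref{weight}). This produces the passages required in Lemma \ref{le1}. For the opposite direction we use $\iota u$, to which the same estimates apply.
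\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We now move $\xi$ by means of the spatially constant oscillation $z_0$. By (\ref{wkb}) and Lemma \ref{le3}, its residual has small cost, except for the term $i\eps^2(c_0/\delta)e^{i\theta_0}$ on $J_\delta$. We shall obtain this term from a short wave in the component $\zeta$, through a small perturbation of $G_0$.

\emph{Step 1: the perturbation.} Let $m,n$ be positive integers with
\begin{equation}\label{pell}
m^2+1=2n^2 .
\end{equation}
There are infinitely many such pairs, given by $m+n\sqrt2=(1+\sqrt2)^{2j+1}$. Put
\[
\sigma(\vartheta)=2\cos\vartheta+i\sin\vartheta,\qquad\text{so that }|\sigma(\vartheta)|^2=\tfrac52+\tfrac32\cos2\vartheta\in[1,4].
\]
Fix $\eta\in C_c^\infty(]0,+\infty[)$ equal to $1$ on $[1,4]$, and let
\[
\Theta(\vartheta,q)=\eta(q)\Big(\tfrac14\sin4\vartheta-\tfrac23\big(q-\tfrac52\big)\sin2\vartheta\Big).
\]
Although $\Theta$ is periodic in $\vartheta$, it satisfies
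\begin{equation}\label{torque}
(\partial_\vartheta\Theta)(\vartheta,|\sigma(\vartheta)|^2)=\cos4\vartheta-2\cos^22\vartheta=-1 .
\end{equation}
Choose $\kappa\in C_c^\infty(]0,2C_0[)$ with $0\leq\kappa(r)\leq r$, $|\kappa'|\leq C$, and $\kappa(r)=r$ on $[\delta/C_0,C_0]$. For $(Z,W)\in\C^2$ with $Z=re^{i\theta}$, define
\[
\mathcal P(Z,W)=\frac{c_0}{\delta n}\,\kappa(r)\,\Theta(n\theta,n^2|W|^2).
\]
This function is smooth, with compact support in $\{Z\neq0,\ W\neq0\}$. Identifying real gradients with complex numbers, we have
\begin{equation}\label{grad}
\nabla_Z\mathcal P=\frac{c_0}{\delta}\Big(\frac{\kappa'(r)}{n}\,\Theta+i\,\frac{\kappa(r)}{r}\,\partial_\vartheta\Theta\Big)e^{i\theta},\qquad
\nabla_W\mathcal P=\frac{2c_0}{\delta}\,\kappa(r)\,\partial_q\Theta\;nW .
\end{equation}
Since $n|W|\leq C$ on the support, $|\nabla\mathcal P|\leq C/\delta$ uniformly in $n$. The perturbation is
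\[
\Pi(\xi,z,\zeta)=\eps^3\,\mathcal P(z/\eps,\zeta/\eps).
\]
With a constant $M=M(\delta,n)$, and for $\eps\leq1$, it satisfies
\begin{equation}\label{small}
\|\Pi\|_{C^2}\leq M\eps,\qquad\|D^2\Pi(p)-D^2\Pi(q)\|\leq M\min(|p-q|,\eps).
\end{equation}

\emph{Step 2: a passage for the potential $G_0+\Pi$.} Let $b$ be smooth, supported in $[-\delta,0]$, equal to $1$ on $J_\delta$, with $0\leq b\leq1$ and $\int|\dot b|\,d\tau=2$. Consider
\[
u=(\Xi(\tau),z_0,\zeta),\qquad\zeta(t,x)=\frac{\eps}{n}\,b(\tau)\,\sigma(n\theta_0(t))\,e^{imx}.
\]
This is a passage from $e_-$ to $e_+$. Its energy and the $H^1$ norm of $(z_0,\zeta)$ are $o(1)$. We estimate the three components $g^1,g^2,g^3$ of its residual.

The function $\Pi$ does not depend on $\xi$. So $g^1$ is the sum of (\ref{first}) and $-\frac12k'(-\Xi)|\zeta|^2$, and $\mathcal C(g^1)\leq C\delta+o(1)$.

By (\ref{wkb}),
\[
g^2=\eps^2\big(i\mathcal T_0e^{i\theta_0}+\nabla_Z\mathcal P(z_0/\eps,\zeta/\eps)+o(1)\big).
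\]
On $J_\delta$ we have $n^2|\zeta/\eps|^2=|\sigma(n\theta_0)|^2$ and $\kappa(\rho)=\rho$. There (\ref{torque}) and (\ref{grad}) give
\[
\nabla_Z\mathcal P=\Big(-\frac{ic_0}{\delta}+O\Big(\frac1{\delta n}\Big)\Big)e^{i\theta_0}.
\]
By Lemma \ref{le3}(iii) the leading terms cancel, and the cost on $J_\delta$ is at most $C(\delta+1/n)+o(1)$. Outside $J_\delta$ we have $\int|\mathcal T_0|\,d\tau\leq C\delta$. There, $\nabla_Z\mathcal P$ is bounded by $C/\delta$, and it vanishes except on a set of $\tau$ of measure $2\delta^2$. Hence
\begin{equation}\label{low}
\mathcal C(g^1)+\mathcal C(g^2)\leq C(\delta+1/n)+o(1).
\end{equation}

On the support of $b$ we have $k(-\Xi)=1$ and $\theta_0(t)=\sqrt2(t-T)$. By (\ref{pell}), the function $\sigma(n\theta_0)e^{imx}$ is annihilated there by $\partial_t^2-\partial_x^2+1$. Therefore
\[
g^3=\eps^2\Big(\sqrt2\,(2\dot b+b)\,\sigma'(n\theta_0)+o(1)\Big)e^{imx}+\eps^2\,\nabla_W\mathcal P(z_0/\eps,\zeta/\eps),
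\]
with an $o(1)$ independent of $x$. Neither $z_0$ nor $|\zeta|$ depends on $x$. By (\ref{grad}), the last term is thus also a function of $t$ times $e^{imx}$. It is bounded by $C\eps^2/\delta$ and vanishes for $\tau\notin[-\delta,0]$. We conclude that
\begin{equation}\label{high}
g^3=c(t)e^{imx},\qquad\mathcal C(g^3)\leq C+o(1).
\end{equation}
In contrast with the preceding proof, this cost does not grow with $m$.

\emph{Step 3: one potential for all passages.} Take $\delta_j\to0$ and solutions $(m_j,n_j)$ of (\ref{pell}) tending to infinity, for $j\geq1$. Given a time $T_j$, let $\Pi_j$ and $u_j$ be the perturbation and the passage constructed above. For even $j$, replace them by $\Pi_j\circ\iota$ and $\iota u_j$. Starting from $T_0=1$, choose $T_j\geq5T_{j-1}$ successively, so large that:
\begin{enumerate}
\item[(1)] the interval of $u_j$ lies in $[T_j/2,2T_j]$, and all the quantities $o(1)$ of Step 2 are at most $1/j$;
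\item[(2)] the values of $u_j$ avoid the supports of $\Pi_1,\dots,\Pi_{j-1}$;
\item[(3)] $\|\Pi_j\|_{C^2}\leq2^{-j-2}T_{j-1}^{-2}$;
\item[(4)] $M(\delta_j,n_j)\,r\leq2^{-j}\mu(r)$ for $0<r\leq\eps_j$.
\end{enumerate}
Condition (2) can be met because the last two components of $u_j$ are $O(\eps_j)$, while the earlier supports lie at a positive distance from the axis $z=\zeta=0$. Condition (3) follows from (\ref{small}). Condition (4) is where we use $\mu(r)/r\to+\infty$.

Let $G=G_0+\sum_j\Pi_j$. By (3) the series converges in $C^2$. Its sum does not depend on $\xi$, and its Hessian has norm at most $1/4$. Lemma \ref{le2} then shows that $G$ is convex. Since $\nabla G(e_\pm)=0$, both points $e_\pm$ are minimizers. By (\ref{small}), (4) and the monotonicity of $\mu$,
\[
\|D^2\Pi_j(p)-D^2\Pi_j(q)\|\leq2^{-j}\mu(|p-q|)\quad\forall p,q .
\]
As $D^2G_0$ is bounded and Lipschitz, (\ref{mod}) follows.

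Let $g_j$ be the residual of $u_j$ for the potential $G$. By (2), it differs from the residual of Step 2 by $\sum_{i>j}\nabla\Pi_i(u_j)$. By (1) and (3), this term has cost at most $C2^{-j}$. Thus (\ref{low}) and (\ref{high}) express $g_j$ as the sum of two terms. The first has a cost tending to zero. The second has bounded cost, and its only nonzero component is $c_j(t)e^{im_jx}$.

Now let $L^2$ be compactly embedded in $\X$. The functions $e^{im_jx}$ and $ie^{im_jx}$, placed in either complex component, tend weakly to zero in $L^2$ and hence strongly in $\X$. So $\mathcal C_\X(g_j)\to0$. Since $\mathcal C(g_j)$ is bounded, we also have $\int\varpi|g_j|\,dt\to0$ for every weight $\varpi=o(t^{\alpha})$. The energies of the $u_j$ still tend to zero, because $G\leq C(|z|^2+|\zeta|^2)$ for $|p|\leq5/4$. Lemma \ref{le1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co}]
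For $s=0$, apply Proposition \ref{pr1} with $q=\varphi|g|$. If $\mu(r)=O(r)$, use Theorem \ref{th1} for $s\leq1$ and Theorem \ref{th2} for $s>1$. The function $G_0$ satisfies (\ref{mod}), since $\mu(r)\geq\mu(1)\min(r,1)$ by concavity. If $\mu(r)$ is not $O(r)$, concavity gives $\mu(r)/r\to+\infty$, and Theorem \ref{th3} applies. When $d>5$, we let the potentials be independent of the additional variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Put $f(r)=\operatorname{sgn}(r)(|r|-1)_+^p$ and $e_\pm=\pm1$. Since $f$ is odd, it is enough to construct passages from $1$ to $-1$. We give opposite velocities to two finely mixed halves of $\Omega$. The half which moves upwards is quickly reflected by $f$, and the two halves then travel together.

Choose $\psi_m\in C_c^\infty(\Omega,[0,1])$ which agrees with the indicator function of $\{\sin mx_1>0\}$ outside a set of measure at most $1/m$. Then $2\psi_m-1$ tends to zero weakly in $L^2$, and hence strongly in $\X$. The set $D_m=\{0<\psi_m<1\}$ has measure at most $1/m$.

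Let $\delta>0$. By modifying $-1+2e^{-\tau}$ near $0$ and near $+\infty$, we obtain a smooth function $\Xi:[0,\ell]\to[-1,1]$ such that
\[
\Xi(\tau)=1-2\tau\ \text{ near }0,\qquad\Xi=-1\ \text{ near }\ell,\qquad\int_0^\ell|\ddot\Xi+\dot\Xi|\,d\tau\leq\delta .
\]
Let $\beta$ solve $\beta''=-\beta_+^p$ with $\beta(0)=0$ and $\beta'(0)=2\eps$. By conservation of energy and scaling, $\beta$ returns to $0$ with velocity $-2\eps$ at a time $s_\eps=c_p\,\eps^{(1-p)/(1+p)}=o(1)$. It is affine afterwards. Hence
\[
\int_0^{+\infty}\beta_+^p\,ds=4\eps,\qquad0\leq\beta(s)+2\eps s\leq2\eps s_\eps,
\]
with equality on the right for $s\geq s_\eps$.

Write $s=t-T$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty[$. For $0\leq s\leq\ell/\eps$, set
\[
u=\Xi(\eps s)+\chi(s)\big(\beta(s)+2\eps s\big)\psi_m(x).
\]
For large $T$, the residual is estimated as follows.
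\begin{itemize}
\item On $[0,1]$ we have $u-1=\psi_m\beta-2\eps s(1-\psi_m)$, and therefore $|u_{tt}+f(u)|\leq\beta_+^p\mathbf 1_{D_m}$ pointwise.
\item On $[1,2]$ we have $f(u)=0$ and $u_{tt}=o(\eps)$.
\item On $[0,2]$ both $\gamma u_t$ and $\Delta u$ are $o(\eps)$.
\item For $s\geq2$ the residual is $\eps^2(\ddot\Xi+\dot\Xi+o(1))$.
\end{itemize}
The cost on $s\geq0$ is thus at most $C(\delta+m^{-1/2})+o(1)$.

At $s=0$ we have $u=1$ and $u_t=2\eps(2\psi_m-1)$. To reach this state from rest, put
\[
u=1+2\eps s\,(1+s/r)^2(2\psi_m-1)\qquad\text{for }-r\leq s\leq0,
\]
where $0<r<1$. On this interval $u_{tt}=c(s)(2\psi_m-1)$, with $\int|c|\,ds\leq C\eps$. The other terms of the residual are bounded uniformly in $r$, so their cost is at most $\delta$ if $r$ is small enough.

We have constructed a passage with energy $o(1)$, with norm at most $C+o(1)$ in $V$, and such that
\[
\mathcal C(g)\leq C+o(1),\qquad\mathcal C_\X(g)\leq C\big(\delta+m^{-1/2}+\|2\psi_m-1\|_\X\big)+o(1).
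\]
Choose $\delta$ small, then $m$ large, then $T$ large. The conclusion follows from (\ref{weight}) and Lemma \ref{le1}.
\end{proof}

\end{document}
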